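# SHARP SAMPLE SIZES FOR LEARNING $C^2$ AND HÖLDER FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine asymptotically how many uniform random samples the best learner needs to approximate a smooth function on $[0,1]^k$, $k\ge2$, everywhere within $\epsilon$, with probability $1-\delta$. For smoothness beyond Lipschitz, earlier work gives this number only up to a constant factor.

Put $n=\sqrt{C/\epsilon}$ and $L_j=j\ln n+\ln\frac1\delta$. If the partial second derivatives are bounded by $2C$, then, as $\epsilon\to0$,

$$m=(1+o(1))\,k!\,n^k\max\left\{L_0,\ \frac{L_1}{2k\int_0^{\pi/4}\cos^k\theta\,d\theta+2^{1-k/2}}\right\}$$

samples are necessary and sufficient. If the second derivative along every line is bounded by $2C$, one sample must serve the whole class, and $\delta\ge e^{-n}$, we find two terms:

$$m=n^k\left(\max_{j=0,1}\left\{\frac{L_j}{v_j}+\frac{\sigma a_j}{v_j}\Big(\frac{L_j}{v_j}\Big)^{1-1/k}\right\}+o\big(L_1^{1-1/k}\big)\right).$$

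Here $v_j$ and $a_j$ are the volume and curved area of a truncated ball, and $\sigma>0$ is a surface constant of the Poisson process. We also characterize the exact leading constant for Hölder classes of every order greater than one.

**AMS Subject Classification:** 68T05, 41A44, 60D05

**Key Words:** function learning, PAC learning, $C^2$ functions, Hölder functions, optimal recovery

## 1. Introduction

A learning system is often shown exact values of a smooth function at inputs it does not choose, and must then predict the value at any input. We study this task in the setting of Cooper [5]. The function $f$ belongs to a known class on $[0,1]^k$, with $k\ge2$ fixed. The learner sees its values at $m$ independent uniform points and returns $\tilde f$. It *learns* $f$ if $|f-\tilde f|\le\epsilon$ on the whole cube. It is *reliable* if it learns each $f$ with probability at least $1-\delta$. It is *uniformly reliable* if, with that probability, the same sample points let it learn every $f$.

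For a class of smoothness $s$ and constant $C$, with $s=2$ for $C^2$ functions, we write

$$n=(C/\epsilon)^{1/s},\qquad L_j=j\ln n+\ln(1/\delta),\qquad L=L_1,\qquad \beta=1-1/k .$$

Always $0<\delta\le\frac12$, and estimates as $n\to\infty$ are uniform in $\delta$.

For Delaunay interpolation of $C^2$ functions, Cooper states that $k^{k/2}n^k(L_k+\frac k2\ln k)$ samples suffice and that order $n^kL_0$ are necessary. For general learners, the optimal order of the uniform error, $(\ln m/m)^{s/k}$, was found by Bauer et al [4]. Krieg and Sonnleitner [12] and Krieg, Novak and Sonnleitner [11] treat Sobolev classes on general domains, and [11, Remark 6] raises the question of asymptotic constants. For $s\le1$ the optimal worst-case error is determined by the covering radius of the sample, whose sharp asymptotics are due to Janson [7], Reznikov and Saff [15] and Penrose [14]. For $s=2$, Babenko, Borodachov and Skorokhodov [3] found the sharp constant when the points may be chosen and gradients are also observed. We know of no sharp constant for random samples when $s>1$ and $k\ge2$.

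We obtain that constant for every $s>1$ (Theorems 10 and 15), in closed form under Cooper's hypothesis (Corollary 16). Under Omohundro's hypothesis [13] we also obtain the second term for uniformly reliable learning (Theorems 7 and 13). For fixed $\delta$ it has order $n^k(\ln n)^{1-1/k}$, whereas the second terms in the covering results [7], [14] have order $n^k\ln\ln n$. Expressing a minimax constant through an extremal problem is an idea familiar from estimation in Gaussian noise; see Korostelev [10] and Donoho [6].

Our learner is the central algorithm of optimal recovery [17]: $\tilde f(x)$ is the midpoint of the values taken at $x$ by the members of the class that fit the data. Replacing $f$ by $f(\cdot/n)/\epsilon$, we may take the domain to be $Q=[0,n]^k$ and $C=\epsilon=1$. All proofs after Proposition 1 use this normalization.

Call a sample *bad* if some member of the class vanishes on it and exceeds $1$ somewhere in $Q$. Our classes are convex and symmetric. Hence, if the sample is not bad, two members with the same data differ by at most $2$, and the central algorithm learns every $f$. If the sample is bad because of $f$, no learner learns both $f$ and $-f$. So *uniformly reliable learning is possible exactly when $P[\mathrm{bad}]\le\delta$.*

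We write $|\cdot|$ for Euclidean length and for volume, $B(z,R)$ for an open ball, $\omega_k$ for the volume of the unit ball, and $d$ for distance. The cone $K_j=\mathbb R^j\times[0,\infty)^{k-j}$ is the shape of the cube near a $j$-dimensional face. The letter $A$ denotes constants depending only on $k$.

## 2. Learning $C^2$ Functions

Second derivatives can be bounded in two natural ways. Cooper bounds each partial second derivative by $2C$; we treat this *partial class* in Section 3. Omohundro [13] bounds the second derivative along every line. Accordingly, the *directional class* consists of the restrictions to the cube of functions on $\mathbb R^k$ whose gradient is $2C$-Lipschitz. It is the subject of this section and of Section 4.

The sufficiency proof in [5] asserts that all Delaunay spheres of a dense sample are small. This fails for spheres centered far outside the cube. In fact the learner has to be changed if a uniform bound is wanted, even on the convex hull of the sample.

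**Proposition 1.** *Let $f(x)=Cx_1^2$ and $m>k$. With probability greater than $1/400$, linear interpolation over every triangulation with vertices at the sample points has error at least $C/16$ somewhere in their convex hull.*

*Proof.* Suppose the slab $x_k\le1/m$ contains exactly two samples $y,y'$, and that $y_1\le\frac14$, $y_1'\ge\frac34$ and $y_k,y_k'\le\frac1{3m}$. This has probability
$$m(m-1)(12m)^{-2}(1-1/m)^{m-2}\ge(144e)^{-1}>1/400 .$$
The affine function $l$ with $l(y_1)=y_k$ and $l(y_1')=y_k'$ is at most $\frac1{2m}$ on $[0,1]$. Thus $x_k-l(x_1)$ vanishes at $y,y'$ and is positive at all other samples. So $(y+y')/2$ is a convex combination of samples in only one way, and the error there is $C(y_1-y_1')^2/4\ge C/16$. □

### 2.1. Worst-Case $C^2$ Functions

Let $\mathcal F$ be the set of functions on $\mathbb R^k$ with $2$-Lipschitz gradient. We use the extension theorem of Wells [18]; see also [2, Proposition 3.2 and Theorem 3.4]. After completing a square it reads as follows. *Given numbers $f_x$ and vectors $b_x$ for $x$ in a set $E\subset\mathbb R^k$, there is $f\in\mathcal F$ with $f(x)=f_x$ and $\nabla f(x)=2b_x$ on $E$ if and only if*

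$$|(x+b_x)-(y-b_y)|^2\ \ge\ 2(f_x-f_y)+2|b_x|^2+2|b_y|^2\qquad(x,y\in E).\tag{1}$$

Say that a set $Y$ *evades* an open set $U$ if some $f\in\mathcal F$, called a *witness*, satisfies
$$f(y)=0\quad\text{and}\quad y-\tfrac12\nabla f(y)\notin U\qquad(y\in Y).$$
Evasion persists when $Y$ or $U$ is made smaller. It is invariant under rigid motions, and also under dilations, since $f\mapsto\mu^2f(\cdot/\mu)$ preserves $\mathcal F$. Put $R(z)=\sqrt{2+2d(z,Q)^2}$ and $B_z=B(z,R(z))$.

**Lemma 2.** *A bad sample evades $B_z$ for some $z$ with $d(z,Q)\le1$.*

*Proof.* Let $f\in\mathcal F$ vanish on the sample, with $f(x)>1$ for some $x\in Q$. Put $z=x+b_x$, where $b_x=\frac12\nabla f(x)$. Since $|b_x|\ge d(z,Q)$, (1) shows that $f$ is a witness for $B_z$. If $t=d(z,Q)>1$, move $z$ a distance $t-1$ toward its nearest point in $Q$. The new ball has radius $2$ and lies in the old one, because $t+1\le\sqrt{2+2t^2}$. □

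We next find the smallest volume that such a ball can cut from the cube. For $c\in\{0\}^j\times(-\infty,0]^{k-j}$ let
$$V_j(c)=\Big|K_j\cap B\big(c,\sqrt{2+2|c|^2}\big)\Big|,\qquad v_j=\inf_cV_j(c).$$

**Lemma 3.** *The infimum is attained at a single point $c_j$. Its last $k-j$ coordinates are equal and negative, and $|c_j|<1$. Moreover, $v_0\ge2^{-k}\omega_k$, and $v_{j+1}>2v_j$ for $j<k$.*

*Proof.* In polar coordinates, $V_j(c)=\frac1k\int\rho(c,u)^k\,du$ over the unit vectors $u\in K_j$, where
$$\rho(c,u)=c\cdot u+\sqrt{2+|c|^2+(c\cdot u)^2}\ \ge\ \sqrt{2+2|c|^2}-|c|\ \ge\ 1 .$$
This gives the bound on $v_0$. Since $\rho$ is positive and strictly convex in $c$, the function $V_j$ is strictly convex.

Clearly $c_k=0$. For $j<k$, write $c=te$ with $|e|=1$, and let $p=-e\cdot u$. Then $0<p<1$ for almost every $u$. The derivative $\partial\rho/\partial t$ equals $-p<0$ at $t=0$, and equals $(1+p^2)/\sqrt{3+p^2}-p>0$ at $t=1$. So a minimizer exists, and $0<|c_j|<1$. Being unique, it is symmetric in its last $k-j$ coordinates.

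Finally, $c_{j+1}\ne c_j$, so reflection in the $(j+1)$st coordinate gives $v_{j+1}=2V_j(c_{j+1})>2v_j$. □

Put $R_j=\sqrt{2+2|c_j|^2}$, and let $a_j$ be the area of $K_j\cap\partial B(c_j,R_j)$. By Lemma 3, $v_j$ and $a_j$ are found by minimizing over one real variable. For example, when $k=2$ and $j=1$, the segment of central angle $\psi\in(\pi/2,\pi]$ has area $(\sin\psi-\psi)/\cos\psi$. The minimum occurs where $\tan(\psi/2)=\psi$, and $v_1=\psi\approx2.331$.

### 2.2. A Probability Bound on a Ball

A sample can evade a ball while having points inside it. We now measure the resulting gain in probability. Let $\Pi$ be a Poisson process of intensity one on $\mathbb R^k$. For a bounded Borel set $W$, define
$$Z(U,W)=e^{|U\cap W|}\,P[\Pi\cap W\text{ evades }U].$$
The zero function is a witness when $U\cap W$ contains no points, and disjoint regions are independent. Hence
$$1\le Z(U,W)\le e^{|U\cap W|},\qquad Z(U,W\cup W')\le Z(U,W)\,Z(U,W')\tag{2}$$
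for disjoint $W,W'$. Also $Z(U,W)\le Z(U,W')$ if $W\subset W'\subset U$, as we see by requiring $W'\setminus W$ to contain no points.

The next lemma shows that points deep inside $U$ contribute little. A similar entropy argument bounds the number of random points on a smooth curve in [1]. Put $\gamma=\frac{k-1}{k+1}$.

**Lemma 4.** *Let $U$ be open and convex with diameter at most $\Delta$, and let $T\ge5\sqrt k$. If $d(y,U^c)\ge T$ for all $y\in W$, then $\ln Z(U,W)\le A\Delta^{k-1}T^{-\gamma}$.*

*Proof.* Whitney's decomposition [16, Chapter VI] partitions $U$ into dyadic cubes $J$ with $\operatorname{diam}J\le d(J,U^c)\le4\operatorname{diam}J$. A cube of side $h$ lies within $5\sqrt k\,h$ of $\partial U$. By convexity there are at most $A(\Delta/h)^{k-1}$ such cubes. Those meeting $W$ have $h\ge T/(5\sqrt k)\ge1$.

Split one of the latter into subcubes $J'$ of side $h'=h/(k+1)^2$. Suppose that $\Pi\cap J'$ evades $U$ with witness $f$ and contains a point $y$. Then $|\nabla f(y)|\ge2\sqrt k\,h$. So the partial derivative of largest modulus, say $\partial_kf(y)$, has modulus at least $2h$. The function
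$$g(u)=\frac{f(y+h'u)}{h'\,\partial_kf(y)}$$
has $g(0)=0$, $\partial_kg(0)=1$, $|\partial_ig(0)|\le1$, and a $(k+1)^{-2}$-Lipschitz gradient. On $[-1,1]^{k-1}\times[-k,k]$ we therefore have $\partial_kg\ge\frac12$, with $g>0$ on the top face and $g<0$ on the bottom face. By implicit differentiation, the zero set of $g$ in this box is the graph of a function of $C^{1,1}$ norm at most $A$.

Thus, when $J'$ is rescaled to the unit cube, all its points lie on such a graph in one of $k$ coordinate directions. By Kolmogorov and Tikhomirov [9], this bounded subset of $C^{1,1}[0,1]^{k-1}$ has a uniform $\xi$-net with at most $\exp(A\xi^{-(k-1)/2})$ elements, for $0<\xi\le1$. So $J'$ has no points outside the vertical $\xi$-neighborhood of one of the net's graphs, and
$$Z(U,J')\le k\exp\big(A\xi^{-(k-1)/2}+2\xi h^k\big).$$
Taking $\xi=h^{-2k/(k+1)}$ gives $\ln Z(U,J)\le Ah^{k\gamma}$. The cubes of side $h$ together contribute at most $A\Delta^{k-1}h^{k\gamma-k+1}=A\Delta^{k-1}h^{-\gamma}$. Now sum over dyadic $h\ge T/(5\sqrt k)$. □

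Let $D_\ell=(-\ell/2,\ell/2)^k$ and $U_\ell=D_{2\ell}\cap\{y_k>0\}$. In analogy with surface tension in statistical mechanics, define
$$\sigma(\ell)=\ell^{1-k}\ln Z(U_\ell,D_\ell),\qquad \sigma=\liminf_{\ell\to\infty}\sigma(\ell).\tag{3}$$
The constant $\sigma$ depends only on $k$. On the upper half of $D_\ell$ we have $d(y,U_\ell^c)=y_k$, so (2) and Lemma 4 give $0\le\sigma<\infty$. Lemma 11 will show that $\sigma>0$.

A *cell* on a sphere is a congruent copy of $D_\ell$, centered on the sphere, whose positive $y_k$-axis points to the center of the sphere. In the next two lemmas, $B$ is a ball of radius $R\to\infty$, $K$ is an intersection of at most $2k$ half-spaces, and $S$ is the area of $K\cap\partial B$. Error terms are uniform in $K$ and in the center of $B$.

**Lemma 5.** *For fixed $\ell$, the set $K$ contains a family of $\ell^{1-k}S+o(R^{k-1})$ disjoint cells on $\partial B$. Changing the radius by a bounded amount $t$ changes $|K\cap B|$ by $tS+o(R^{k-1})$, and changes $S$ by $o(R^{k-1})$.*

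*Proof.* The part of $\partial B$ within a bounded distance of a hyperplane has area $o(R^{k-1})$, uniformly in the hyperplane. The second assertion follows in polar coordinates.

Fix a small $\xi>0$. Cover all but a fraction $\xi$ of the unit sphere by finitely many disjoint closed caps of angular radius less than $\xi$. For each corresponding cap of $\partial B$, take a cubic lattice of spacing $(1+A\xi)\ell$ in the tangent plane at its center, and lift it orthogonally to the cap. Center a cell at each lifted point, rotated from the lattice frame through an angle at most $\xi$. For suitable $A$ these cells have disjoint projections on the tangent plane. Cells of different caps are disjoint for large $R$.

Each cell contains area $\ell^{k-1}+o(1)$ of the sphere. Letting $\xi\to0$ slowly, we obtain disjoint cells covering all but $o(R^{k-1})$ of $\partial B$. Those meeting $\partial K$ cover area $o(R^{k-1})$. Keep the cells contained in $K$. □

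**Lemma 6.** $\ \ln P[\Pi\cap K\text{ evades }B]\le-|K\cap B|+\sigma S+o(R^{k-1})$.

*Proof.* Fix $\ell\ge10\sqrt k$. Using Lemma 5, place $N$ cells in $K$ on the concentric sphere of radius $R'=R-k\ell^2/R$. For large $R$ we have $R'^2+(k-1)\ell^2<R^2$, so the copy of $U_\ell$ attached to each cell lies in $B$. Let $W$ be the part of $K$ in the concentric ball of radius $R'-\ell/2$. It is disjoint from the cells.

If $\Pi\cap K$ evades $B$, then so does $\Pi\cap W$, and the points in each cell evade its copy of $U_\ell$. By independence and Lemma 4, the logarithm of the probability is at most
$$-|W|+AR^{k-1}\ell^{-\gamma}+N\big(-\tfrac12\ell^k+\sigma(\ell)\ell^{k-1}\big).$$
By Lemma 5 this equals $-|K\cap B|+\sigma(\ell)S+AR^{k-1}\ell^{-\gamma}+o(R^{k-1})$. Let $\ell\to\infty$ along a sequence on which $\sigma(\ell)\to\sigma$. □

### 2.3. Sufficient Samples for Reliable $C^2$ Function Learning

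Define
$$\Lambda_j=\frac{L_j}{v_j}+\frac{\sigma a_j}{v_j}\Big(\frac{L_j}{v_j}\Big)^{\beta},\qquad \Lambda=\max\{\Lambda_0,\Lambda_1\}.$$
Note that $\Lambda$ has the same order as $L$.

**Theorem 7.** *For each $\eta>0$ there is $n_0=n_0(k,\eta)$ with the following property. If $n\ge n_0$, $0<\delta\le\frac12$ and*
$$m\ \ge\ n^k\big(\Lambda+\eta L^{1-1/k}\big),$$
*then the central algorithm is uniformly reliable on the directional class.*

*Proof.* Put $\lambda=\Lambda+\eta L^\beta$. A Poisson variable of mean $n^k\lambda\le m$ is at most $m$ with probability at least $\frac12$, and subsets of bad samples are bad. So it suffices to show that a Poisson sample of intensity $\lambda$ in $Q$ is bad with probability $o(\delta)$.

Take a maximal $1/\lambda$-separated subset of $\{z:d(z,Q)\le1\}$. Say that $z$ has *type* $j$ if exactly $j$ of its coordinates lie in $[3,n-3]$. The subset has at most $A\lambda^kn^j$ points of type $j$. By Lemma 2, a bad sample evades $B(z,R(z)-3/\lambda)$ for one of its points $z$.

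Dilate by $\lambda^{1/k}$. The reduction of the radius becomes $3\lambda^{-\beta}=o(1)$. Lemmas 5 and 6 therefore bound the probability of this evasion by
$$\exp\big(-\lambda V(z)+(\sigma S(z)+o(1))\lambda^\beta\big),\tag{4}$$
where $V(z)=|Q\cap B_z|$ and $S(z)$ is the area of $Q\cap\partial B_z$.

Let $z$ have type $j$. Since $R(z)\le2$, a symmetry and a translation let us replace $Q$ by $K_j$ and assume that $z\in\{0\}^j\times[-1,3]^{k-j}$ with $d(z,K_j)\le1$. This compact set does not depend on $n$, and $V,S$ are continuous on it. Let $x$ be the point of $K_j$ nearest to $z$. Since $K_j-x\supset K_j$,
$$V(z)\ge V_j(z-x)\ge v_j .$$
If $V(z)=v_j$, then $z-x=c_j$. The last $k-j$ coordinates of $c_j$ are negative, so $x=0$ and $z=c_j$. Hence $S(z)$ is near $a_j$ when $z$ is near $c_j$, and elsewhere $V(z)-v_j$ is bounded away from zero. We may thus replace $V(z),S(z)$ in (4) by $v_j,a_j$. Absorbing $A\lambda^k$ in the error term gives
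$$P[\mathrm{bad}]\le\delta\sum_{j=0}^k\exp\big(L_j-\lambda v_j+(\sigma a_j+o(1))\lambda^\beta\big).$$

For $j=0,1$, write $\lambda=\Lambda_j+t$ with $t\ge\eta L^\beta$. Then $\lambda^\beta\le(L_j/v_j)^\beta+O(L^{\beta^2})+t^\beta$, so the exponent is at most $-(v_j-o(1))t$. For $j\ge2$ we have $L_j\le jL\le jv_1\lambda$, while $v_j>2^{j-1}v_1\ge jv_1$ by Lemma 3. So all the exponents tend to $-\infty$. □

The leading term in Theorem 7 is at most $2^k\omega_k^{-1}n^kL$. It is smaller than the count stated in [5] by at least the factor $k^{k/2}\omega_k/2^k$, which grows like $(\pi e/2)^{k/2}/\sqrt{\pi k}$.

## 3. Learning Hölder Functions

Let $s=q+\alpha$, where $q\ge1$ is an integer and $0<\alpha\le1$. Fix a norm on vectors and a norm on $q$th derivatives, each invariant under permutations and sign changes of the coordinates. For a $C^q$ function on a convex set, let
$$[f]=\sup_{x\ne y}\frac{\|\nabla^qf(x)-\nabla^qf(y)\|}{\|x-y\|^\alpha}.$$
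The *Hölder class* consists of the functions on the cube with $[f]\le C$. No extension beyond the cube is assumed. The partial class is the case $q=\alpha=1$ with
$$[f]=\sup_{x\ne y}\frac{\|\nabla f(x)-\nabla f(y)\|_\infty}{2\|x-y\|_1},\tag{5}$$
since $[f]\le C$ then means that $\nabla f$ is Lipschitz and $|\partial_i\partial_lf|\le2C$ almost everywhere.

### 3.1. Worst-Case Hölder Functions

The role of $v_j$ is now played by
$$w_j=\inf\big\{\,|\{f\ne0\}|\ :\ f\in C^q(K_j),\ [f]\le1\le f(0)\,\big\}.$$
Write $K_{j,M}=K_j\cap[-M,M]^k$.

**Lemma 8.** *We have $0<w_j<\infty$, and $w_{j+1}\ge2w_j$ for $j<k$. For each $w<w_j$ there are $M,\theta>0$ and finitely many compact sets $E_i$, each of volume greater than $w$, with the following property. If $f\in C^q(K_{j,M})$ and $[f]\le1\le f(0)$, then $\{y\in K_{j,M}:f(y)\ne0\}$ contains the $\theta$-neighborhood of some $E_i$.*

*Proof.* A sufficiently dilated smooth bump shows that $w_j<\infty$. Cutting $K_{j+1}$ into two mirror images of $K_j$ shows that $w_{j+1}\ge2w_j$.

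Let $\nu(f)$ be the largest modulus at $0$ of a derivative of $f$ of order $0,\dots,q$. The set
$$\mathcal G_M=\{f\in C^q(K_{j,M}):[f]\le f(0),\ \nu(f)=1\}$$
is compact in $C^q$ by the Arzelà–Ascoli theorem. It contains a positive multiple of each $f$ in the statement.

We claim that, for some $M$, every $f\in\mathcal G_M$ has $|\{f\ne0\}|>w$. Otherwise a diagonal subsequence of counterexamples converges locally in $C^q$ to a function $f$ on $K_j$ with $[f]\le f(0)$ and $\nu(f)=1$. Fatou's lemma gives $|\{f\ne0\}|\le w$. If $f(0)>0$, then $f/f(0)$ contradicts the definition of $w_j$. If $f(0)=0$, then $f$ is a nonzero polynomial, which is also impossible.

For each $f\in\mathcal G_M$, choose a compact set of volume greater than $w$ that has a compact neighborhood inside $\{f\ne0\}$. The same choice works for all functions uniformly close to $f$. A finite subcover of $\mathcal G_M$ gives the sets $E_i$ and the number $\theta$. This last argument also applies with $M=1$ and $w=0$, and then it shows that $w_j>0$. □

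**Lemma 9.** *For the partial class,*
$$w_0=\frac1{k!},\qquad w_1=\frac1{k!}\Big(2k\int_0^{\pi/4}\cos^k\theta\,d\theta+2^{1-k/2}\Big).$$

*Proof.* Let $[f]\le1\le f(0)$ and $|\{f\ne0\}|<\infty$. At almost every zero $y$ of $f$ the gradient vanishes too. For such $y$, Taylor's formula and (5) give
$$|f(x)|\le\|x-y\|_1^2\quad\text{for all }x.\tag{6}$$
On $K_0$, taking $x=0$ shows that $f\ne0$ almost everywhere on the simplex $\|y\|_1<1$, which has volume $1/k!$. The function $(1-\sum_i y_i)_+^2$ attains this volume.

On $K_1$, (6) and the finiteness of the volume show that $f\to0$ at infinity. Translating along the $y_1$-axis, we may assume that the maximum of $f$ on this axis is at $0$. Then $\partial_1f(0)=0$, so $f(ue_1)\ge1-u^2$. Put $\Sigma=y_2+\dots+y_k$ and
$$h(t)=\begin{cases}\sqrt{1-t^2},&|t|\le1/\sqrt2,\\ \sqrt2-|t|,&|t|\ge1/\sqrt2.\end{cases}$$
Apply (6) at $x=ue_1$, where $u$ is the point of $[-1/\sqrt2,1/\sqrt2]$ nearest to $y_1$. It gives $\Sigma\ge\sqrt{1-u^2}-|y_1-u|=h(y_1)$ for almost every zero $y$. Hence
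$$|\{f\ne0\}|\ge\frac1{(k-1)!}\int_{-\sqrt2}^{\sqrt2}h(t)^{k-1}\,dt,$$
which is the stated value of $w_1$.

This volume is attained by $f=(h(y_1)-\Sigma)_+^2$. Indeed, $h$ is concave and $C^{1,1}$ with $|h'|\le1$. Where $f>0$, its second partial derivatives are $2$, $-2h'$ and $2h'^2+2(h-\Sigma)h''$. The last lies between $(h^2)''\ge-2$ and $2h'^2\le2$. So $[f]\le1$. □

### 3.2. Sufficient Samples for Reliable Hölder Function Learning

Put $\Gamma=\max\{L_0/w_0,\ L_1/w_1\}$.

**Theorem 10.** *Fix a Hölder class and $\eta>0$. If $n$ is sufficiently large, $0<\delta\le\frac12$ and*
$$m\ \ge\ (1+\eta)\,n^k\,\Gamma,$$
*then the central algorithm is uniformly reliable.*

*Proof.* For each $j$ apply Lemma 8 with $w=w_j/(1+\eta/2)$. Take the largest $M$ and the smallest $\theta$, and let $n\ge2M$.

Suppose that $[f]\le1$, that $f$ vanishes on the sample, and that $f(x)>1$. Let $j$ be the number of coordinates of $x$ in $[M,n-M]$. Some signed permutation $\pi$ satisfies $x+\pi K_{j,M}\subset Q$. Choose $x'\in(\theta/\sqrt k)\mathbb Z^k$ with $|x-x'|<\theta$. By Lemma 8, some set $x'+\pi E_i$ lies in $Q$ and contains no sample. Only $O(n^j)$ sets arise in this way. Therefore
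$$P[\mathrm{bad}]\le O(\delta)\sum_{j=0}^k\exp\Big(L_j-\frac{1+\eta}{1+\eta/2}\,w_j\Gamma\Big).$$
For $j\ge1$ we have $w_j\ge2^{j-1}w_1\ge jw_1$, so $w_j\Gamma\ge L_j$ for all $j$. Since $\Gamma\to\infty$, the sum tends to zero. □

## 4. Necessary Samples for Reliable $C^2$ Function Learning

We return to the directional class and show that both terms in Theorem 7 are exact. For this we need witnesses in different cells that can be added together. Call a finite set $Y\subset D_\ell$ *$\tau$-tame* if some $g\in\mathcal F$ vanishes on $Y$ and outside $D_\ell$, and satisfies $y_k-\frac12\partial_kg(y)\le\tau$ for all $y\in Y$.

**Lemma 11.** *We have $\sigma>0$. Moreover, for each $\tau\in(0,1)$ there is $\ell$ such that*
$$P[\Pi\cap D_\ell\text{ is }\tau\text{-tame}]\ge\exp\big(-\tfrac12\ell^k+(\sigma-\tau)\ell^{k-1}\big).$$

*Proof.* Choose $\phi\in\mathcal F$ supported in $B(0,\frac14)$, with $\phi(0)=0$ and $\nabla\phi(0)=2\theta e_k$ for some $\theta\in(0,\frac14)$. Place $\lfloor\ell\rfloor^{k-1}$ disjoint translates of $D_1$ in $D_\ell$, centered on $\{y_k=0\}$. Suppose that the upper half of $D_\ell$ has no points outside them. Suppose also that each translate either has an empty upper half, or contains just one point, lying in its upper half within $\theta$ of its center. The sum of the translates of $\phi$ to these single points is then a witness for $U_\ell$. The two alternatives have probabilities $e^{-1/2}$ and $e^{-1}\omega_k\theta^k/2$. Hence $\sigma\ge\ln(1+e^{-1/2}\omega_k\theta^k/2)>0$.

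For the second assertion we choose $T$ large, then $\kappa>0$ small, and then $\ell$ large. Partition $D_\ell$ into its lower half $D^-$, the layer
$$H=\{y\in D_\ell:\ 0<y_k\le T,\ d(y,D_\ell^c)\ge\kappa\ell\},$$
and the remainder $G$. By (2) and Lemma 4,
$$\ln Z(U_\ell,G)\le(AT^{-\gamma}+2k\kappa T)\ell^{k-1}\le\tfrac13\tau\ell^{k-1}.$$
By (2) and (3), the set $Y=\Pi\cap(D^-\cup H)$ therefore evades $U_\ell$ with probability at least $\exp(-|H|+(\sigma-\tau/2)\ell^{k-1})$. This bound is $e^{-O(\ell^{k-1})}$.

Put $\xi=\tau/(5T)$ and $r=\xi\kappa\ell/(4\sqrt k)$. Require in addition that every point of $\overline{D^-}$ be within $r/(4\sqrt k)$ of $Y$. This fails with probability at most $e^{-c\ell^k}$, with $c>0$ independent of $\ell$. So the requirement at most halves the preceding probability. Finally, require the independent event that $G$ contains no points. Since $|H|+|G|=\ell^k/2$, the three requirements hold together with at least the stated probability. We show that they make $Y$ $\tau$-tame.

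Let $f$ be a witness and $b_y=\frac12\nabla f(y)$. We first bound $b_y$. Taylor's formula gives $2|b_y\cdot(y'-y)|\le|y'-y|^2$ for $y,y'\in Y$. Choose $i$ with $|b_y\cdot e_i|\ge|b_y|/\sqrt k$. One of the points $y\pm re_i$ is within $T\le r/(4\sqrt k)$ of $\overline{D^-}$, and hence within $r/(2\sqrt k)$ of some $y'\in Y$. It follows that $|b_y|r/\sqrt k\le4r^2$, that is,
$$|b_y|\le\xi\kappa\ell .$$
In particular $y-b_y\in D_{2\ell}$, so evasion gives $b_y\cdot e_k\ge y_k$.

Now let $\chi(y)=(1-5\xi)\min\{1,\,d(y,D_\ell^c)/(\kappa\ell)\}$. Prescribe the value $0$ on $Y\cup D_\ell^c$, the vector $\tilde b_y=\chi(y)b_y$ on $Y$, and $\tilde b_y=0$ on $D_\ell^c$. For zero values, (1) is equivalent to
$$|\tilde b_y-\tilde b_{y'}|^2+2\,|(\tilde b_y+\tilde b_{y'})\cdot(y-y')|\le|y-y'|^2.\tag{7}$$
If $y,y'\in Y$, then the vectors $b$ satisfy (7), and $\tilde b_y\pm\tilde b_{y'}$ differs from $\chi(y)(b_y\pm b_{y'})$ by at most $\xi|y-y'|$. So the left side of (7) is at most $(\chi(y)+4\xi+\xi^2)|y-y'|^2\le|y-y'|^2$. If $y\in Y$ and $y'\notin D_\ell$, then $|\tilde b_y|\le\xi|y-y'|$, and (7) holds again.

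Wells' theorem gives $g\in\mathcal F$ with these data. For $y\in Y$ we have $y_k-\tilde b_y\cdot e_k\le(1-\chi(y))y_k$. This is at most $0$ on $D^-$ and at most $5\xi T=\tau$ on $H$. □

**Lemma 12.** *Let $j\in\{0,1\}$, and take a Poisson sample of intensity $\lambda\to\infty$ in $K_j\cap B(0,4)$. With probability at least*
$$\exp\big(-\lambda v_j+(\sigma a_j-o(1))\lambda^\beta\big),$$
*some $f\in\mathcal F$ with $f(0)>1$ vanishes on the sample and outside $B(0,4)$.*

*Proof.* Dilate by $\mu=\lambda^{1/k}$, and put $c=\mu c_j$ and $R=\mu R_j$. Then $R^2=2\mu^2+2|c|^2$, $R-|c|\ge\mu$ and $R+|c|<3\mu$. Fix $\tau$, take $\ell$ from Lemma 11, and let $B'=B(c,R+2\tau)$. Place cells in $K_j$ on $\partial B'$ as in Lemma 5.

Consider the event that the points in each cell are $\tau$-tame and that $K_j\cap B'$ has no points outside the cells. Each cell meets $B'$ in volume $\frac12\ell^k-o(1)$. By independence and Lemma 5, the logarithm of the probability of this event is at least
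$$-|K_j\cap B'|+(\sigma-\tau-o(1))a_j\lambda^\beta=-\lambda v_j+(\sigma-3\tau-o(1))a_j\lambda^\beta .$$

On this event, let $g$ be the sum of the functions supplied by tameness. The cells are disjoint, so $g\in\mathcal F$ and $|\nabla g|\le\ell$. Let $E$ be the union of the sample and $B(0,4\mu)^c$. Then $g=0$ on $E$, and $0\notin E$. Put $b_y=\frac12\nabla g(y)$. For every $y\in E$,
$$|c-(y-b_y)|\ge R+\tau .$$
In a cell this follows from tameness, because $c=(R+2\tau)e_k$ in the cell's coordinates. Elsewhere $b_y=0$ and $y\notin B'$.

To the data of $g$ on $E$, add $f_0=\mu^2+1$ and $b_0=c$ at the origin. Condition (1) with $x=0$ holds as soon as $(R+\tau)^2\ge R^2+2+2\ell^2$, which is true for large $\mu$. With $y=0$, its right side is at most $-2\mu^2(1-|c_j|^2)+2\ell^2$, which is negative for large $\mu$. Apply Wells' theorem and undo the dilation. Since $\tau$ was arbitrary, the lemma follows. □

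**Theorem 13.** *For each $\eta>0$ there is $n_0=n_0(k,\eta)$ with the following property. If $n\ge n_0$, $e^{-n}\le\delta\le\frac12$ and*
$$m\ \le\ n^k\big(\Lambda-\eta L^{1-1/k}\big),$$
*then no learner is uniformly reliable on the directional class.*

*Proof.* Choose $j$ with $\Lambda_j=\Lambda$, and take a Poisson sample of intensity $\lambda=\Lambda-\frac12\eta L^\beta$ in $Q$. Since $\lambda^\beta=(L_j/v_j)^\beta+o(L^\beta)$, the event of Lemma 12 has probability
$$p\ge\delta\,n^{-j}\exp\big((\tfrac12\eta v_j-o(1))L^\beta\big).$$
If $j=0$, use this event at a vertex of $Q$. If $j=1$, use it in disjoint balls of radius $4$ centered along an edge. We obtain $N\ge(n/10)^j$ independent events, each of which makes the sample bad. For large $n$ we have $Np\ge3\delta$. So the Poisson sample is bad with probability at least $1-e^{-3\delta}\ge\frac32\delta$.

By the Chernoff bound, the Poisson sample has fewer than $m$ points with probability at most $\exp(-n^k\eta^2L^{2\beta}/(8\lambda))$. This is less than $\delta/2$ for large $n$, because $2\beta\ge1$, $\lambda=O(L)$ and $\delta\ge e^{-n}$. Subsets of bad samples are bad, so $m$ uniform points are bad with probability greater than $\delta$. □

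Theorems 7 and 13 together prove the two-term formula in the abstract.

## 5. Necessary Samples for Reliable Hölder Function Learning

It remains to match Theorem 10. We do so even for randomized learners that need only be reliable for each $f$ separately. The argument also covers the directional class, for which we read $w_j=v_j$ in this section and in the definition of $\Gamma$.

**Lemma 14.** *Let $j\in\{0,1\}$ and $\eta>0$. There is a compactly supported function $\phi$ on $K_j$, satisfying the normalized smoothness condition of the class, with $\phi(0)>1$ and $|\{\phi\ne0\}|\le(1+\eta)w_j$. If $j=1$, every signed sum of sufficiently widely spaced translates of $\phi$ along the $y_1$-axis satisfies the same smoothness condition.*

*Proof.* For the directional class, prescribe zero data outside $B(c_j,R_j+\tau)$, and prescribe $f_0=1+\tau$ and $b_0=c_j$ at the origin. Condition (1) holds because $(R_j+\tau)^2\ge R_j^2+2\tau$ and $|c_j|<1$. For small $\tau>0$, Wells' theorem gives $\phi$. Signed sums of translates with disjoint supports remain in $\mathcal F$.

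For a Hölder class, take $f$ with $[f]\le1\le f(0)$ and $|\{f\ne0\}|<w_j+\tau$. All its derivatives of order at most $q$ vanish at almost every zero. Every point of $K_j$ is within a bounded distance of such a zero, so these derivatives are bounded, by Taylor's formula.

Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1=\chi(0)$. Put $f_M=\chi(\cdot/M)f$. Leibniz' rule gives $[f_M]\le1+O(M^{-\alpha})$. Hence $\phi=(1+\tau)f_M(\cdot/(1+\tau))$ has $[\phi]=(1+\tau)^{1-s}[f_M]\le1$ for large $M$. Its nonzero set has volume at most $(1+\tau)^k(w_j+\tau)$, which suffices for small $\tau$.

Finally, consider a signed sum and two points $x,y$. If they lie in the supports of different translates, the difference of the $q$th derivatives has norm at most $2\sup\|\nabla^q\phi\|$. This is at most $\|x-y\|^\alpha$ when the spacing is large. Otherwise at most one translate contributes. □

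**Theorem 15.** *Fix a Hölder class or the directional class, and fix $\eta\in(0,1)$. If $n$ is sufficiently large, $0<\delta\le\frac12$ and*
$$m\ \le\ (1-\eta)\,n^k\,\Gamma,$$
*then no learner, randomized or not, is reliable.*

*Proof.* Choose $j$ with $\Gamma=L_j/w_j$; then $L_j\to\infty$. Take $\phi$ from Lemma 14 and put $w=|\{\phi\ne0\}|$. Place $N\ge cn^j$ widely spaced copies of $\phi$ in $Q$, at a vertex if $j=0$ and along an edge if $j=1$. Here $c>0$ does not depend on $n$. Let $f$ be their sum with independent random signs.

Let $J$ be the number of copies whose nonzero set contains no sample. Given the data, their signs remain independent and uniform. No number is within $1$ of both $\phi(0)$ and $-\phi(0)$. So the learner succeeds with probability at most $E[2^{-J}]$.

Multinomial counts are negatively associated [8]: the expectation of a product of nonnegative increasing functions of distinct counts is at most the product of the expectations. With $p=(1-w/n^k)^m$, reliability therefore implies
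$$1-\delta\le E[2^{-J}]\le(1-p/2)^N\le e^{-Np/2}.$$
Thus $Np\le4\delta$, and
$$m\ge\Big(\frac{n^k}{w}-1\Big)\ln\frac{N}{4\delta}\ge\frac{1-o(1)}{1+\eta}\,n^k\,\Gamma .$$
For large $n$ this exceeds $(1-\eta)n^k\Gamma$. □

Combining Theorem 15 with Theorems 7 and 10 and Lemma 9 gives the following.

**Corollary 16.** *For each of these classes, the least number of samples for reliable learning and the least number for uniformly reliable learning are both $(1+o(1))n^k\Gamma$, uniformly for $0<\delta\le\frac12$. When the partial second derivatives are bounded by $2C$, this number is*
$$(1+o(1))\,k!\,\Big(\frac C\epsilon\Big)^{k/2}\max\left\{\ln\frac1\delta,\ \frac{\frac12\ln\frac C\epsilon+\ln\frac1\delta}{2k\int_0^{\pi/4}\cos^k\theta\,d\theta+2^{1-k/2}}\right\}.$$

In the square, with $\delta$ fixed, the coefficient of $\frac C\epsilon\ln\frac1\epsilon$ is thus exactly $2/(4+\pi)\approx0.280$ for the partial class and $1/(2v_1)\approx0.214$ for the directional class. The coefficient stated in [5] is $2$. For $k\ge3$, on the other hand, $k!>k^{k/2}$. So for small $\epsilon$ and sufficiently small $\delta$, no learner attains the count of [5] for the partial class on the whole cube.

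## References

[1] E. Arias-Castro, D.L. Donoho, X. Huo, C.A. Tovey, Connect the dots: how many random points can a regular curve pass through?, *Advances in Applied Probability*, **37** (2005), 571-603.

[2] D. Azagra, E. Le Gruyer, C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, *Journal of Functional Analysis*, **274** (2018), 3003-3032; arXiv:1706.02235.

[3] V.F. Babenko, S.V. Borodachov, D.S. Skorokhodov, Optimal recovery of isotropic classes of twice-differentiable multivariate functions, *Journal of Complexity*, **26** (2010), 591-607.

[4] B. Bauer, L. Devroye, M. Kohler, A. Krzyżak, H. Walk, Nonparametric estimation of a function from noiseless observations at random points, *Journal of Multivariate Analysis*, **160** (2017), 93-104.

[5] D.A. Cooper, Learning $C^2$ and Hölder functions, *International Journal of Pure and Applied Mathematics*, **32** (2006), 71-82.

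[6] D.L. Donoho, Asymptotic minimax risk for sup-norm loss: solution via optimal recovery, *Probability Theory and Related Fields*, **99** (1994), 145-170.

[7] S. Janson, Random coverings in several dimensions, *Acta Mathematica*, **156** (1986), 83-118.

[8] K. Joag-Dev, F. Proschan, Negative association of random variables with applications, *Annals of Statistics*, **11** (1983), 286-295.

[9] A.N. Kolmogorov, V.M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, *Uspekhi Matematicheskikh Nauk*, **14**, No. 2 (1959), 3-86.

[10] A.P. Korostelev, An asymptotically minimax regression estimator in the uniform norm up to an exact constant, *Theory of Probability and its Applications*, **38** (1993), 737-743.

[11] D. Krieg, E. Novak, M. Sonnleitner, Recovery of Sobolev functions restricted to iid sampling, *Mathematics of Computation*, **91** (2022), 2715-2738; arXiv:2108.02055.

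[12] D. Krieg, M. Sonnleitner, Random points are optimal for the approximation of Sobolev functions, *IMA Journal of Numerical Analysis*, **44** (2024), 1346-1371.

[13] S.M. Omohundro, The Delaunay triangulation and function learning, International Computer Science Institute, *Technical Report* TR-90-001 (1990).

[14] M.D. Penrose, Random Euclidean coverage from within, *Probability Theory and Related Fields*, **185** (2023), 747-814.

[15] A. Reznikov, E.B. Saff, The covering radius of randomly distributed points on a manifold, *International Mathematics Research Notices* (2016), 6065-6094.

[16] E.M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton (1970).

[17] J.F. Traub, G.W. Wasilkowski, H. Woźniakowski, *Information-Based Complexity*, Academic Press, Boston (1988).

[18] J.C. Wells, Differentiable functions on Banach spaces with Lipschitz derivatives, *Journal of Differential Geometry*, **8** (1973), 135-152.
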